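# Minimax-Optimal Rerandomization with Covariate Representations Learned from Past Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, He and Zheng (2023) showed that rerandomizing on a representation learned from past experiments reduces the variance of the difference in means. Their guarantee requires diverse tasks, holds in the limit of large historical samples, and has no matching lower bound. We construct learned designs that approach the smallest variance attainable by any design with acceptance probability $p$, for randomly drawn tasks and without a diversity condition. With $K$ past experiments of size $n\ge2$, $d$ Gaussian covariates and an unknown linear representation of dimension $r$, the minimax excess variance is, up to universal constants,
$$\min\Big\{1,\ r\eta,\ \eta\sqrt{r\log(1/p)},\ \sqrt{\eta\log(1/p)}\Big\},\qquad \eta=\frac1K+\frac d{nK}+\frac1n\sqrt{\frac dK},$$
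whenever $e^{-cd}\le p\le1/2$. Our upper bounds also cover nonlinear representations and arbitrary learners. The main tool is a dimension-free second-order bound on the cost of using a wrong balance criterion.

**Keywords:** Causal inference, rerandomization, covariate representation, minimax rates

## 1. Introduction

Covariates recorded before an experiment can make it more precise. Rerandomization (Morgan and Rubin 2012) uses them by drawing assignments until one is sufficiently balanced. Suppose that balance is measured by the Mahalanobis distance on $d$ covariates (ReM) and a fraction $p$ of the draws is accepted. The linearly explained part of the variance is then multiplied by
$$v_d=F_{\chi^2_{d+2}}\big(F^{-1}_{\chi^2_d}(p)\big)/p$$
(Li et al. 2018). This factor tends to one as $d$ grows.

Wu, He and Zheng (2023) proposed to learn an $s$-dimensional representation from $K$ past experiments and to run ReM on it. Here $s$ is a conservative guess of the true dimension $r$. As the historical sample size tends to infinity, their Theorem 1 bounds the ratio of the resulting variance to that of ordinary ReM by
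$$v_s/v_d+C\big(\epsilon_K^{1/2}+\epsilon_K\big)+o_P(1),\tag{1}$$
where $\epsilon_K$ is the slack in a task diversity assumption. Two challenges remain.

**Challenge in choosing what to balance:** ReM spends equal effort on every coordinate of the representation, including coordinates that seldom affect an outcome. Even with a perfectly learned representation, it generally stays a fixed distance from the best design.

**Challenge in learning from a finite history:** Past experiments may be small, and some directions may appear in very few of them. The representation then cannot be recovered, and (1) does not say how much the history is worth.

The closest work on the first challenge is Liu et al. (2025, Theorem 3), who identify the optimal acceptance rule when the prior on the outcome coefficients is *known*. Their rule is our oracle. Lu et al. (2023) and Schindl and Branson (2024) study general quadratic criteria. Liu et al. (2025) and Han and Deng (2026) also learn a criterion from a pilot within the current experiment. You (2026) proves oracle regret bounds for empirical Bayes designs, with stratified experiments as the application. Cytrynbaum (2026) studies excess variance caused by the finite size of the current experiment.

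On the second challenge, Tripuraneni et al. (2020) and Zhang et al. (2024) bound prediction error under task diversity. Niu et al. (2024) and Cai et al. (2026) obtain sharp rates for recovering a shared subspace, in terms of the smallest nonzero task eigenvalue. The scales $d/(nK)$ and $\sqrt{d/K}/n$ appear in their work. To our knowledge, the minimax cost of learning a rerandomization rule from past experiments has not been determined.

**Our results:** (1) For any learner, a simple criterion comes within a constant times $\mathcal E+\sqrt{r\log(1/p)}/K$ of the best possible variance, where $\mathcal E$ is the mean squared error on the past tasks. It needs neither diversity nor knowledge of $r$. (2) A second criterion works with two samples per past experiment. It attains the minimax rate jointly in $K,n,d,r$ and $p$, with no logarithmic gap. (3) For practitioners, the recommendation is to balance the predictions of the past experiments' fitted models, without whitening them.

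These results average over a randomly drawn current task. Proposition 1 separately sharpens (1) in the original fixed-task setting.

## 2. Problem Setup

The following examples show the structure we have in mind.

**Example 1: (Learned features)** A platform fits one neural network to all its past tests, with a separate output layer for each test. A few features matter in nearly every test and others only occasionally.

**Example 2: (Variable selection)** Many small trials record the same $d$ measurements. Their outcomes depend on a few linear combinations of at most $s$ of them.

We now fix notation. Covariates have law $P$. Let $\mathbb L$ be the space of centered functions in $L^2(P)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For operators, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf I$ is the identity.

A *task* is a conditional law of the potential outcomes $(Y(1),Y(0))$ given $X$. The data of tasks $1,\dots,K$ form the *history*. The current task $0$ has $n_0$ i.i.d. units, of which $\rho n_0$ are treated, for a fixed $\rho\in(0,1)$. Write $I_i$ for the treatment indicators, $\tau$ for the sample average treatment effect, and $\hat\tau$ for the difference in means. Put
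$$Y^\rho=(1-\rho)Y(1)+\rho Y(0),$$
and let $m_k\in\mathbb L$ be the centered regression function of $Y^\rho$ in task $k$.

**Assumption 1.** (Random tasks). The tasks are i.i.d. from an unknown law $\Lambda$, and their data are independent across tasks. Moreover $\|m_k\|\le1$ almost surely, and $\sigma^2=\mathbb E\operatorname{Var}(Y^\rho\mid X,\text{task})<\infty$.

Fix $p\in(0,1/2]$ and let $L=\log(1/p)$. A *$p$-design* draws the assignment using the history and the current covariates, and gives each assignment at most $1/p$ times its probability under complete randomization. This includes every acceptance rule, quadratic or not, that accepts at least a fraction $p$ of the assignments. It also includes every way of choosing among $\lfloor1/p\rfloor$ independent draws. As in Wu et al. (2023), we let $n_0\to\infty$ with the history size fixed. We evaluate a sequence of $p$-designs by
$$V=\limsup_{n_0\to\infty}\ \rho(1-\rho)n_0\,\mathbb E(\hat\tau-\tau)^2.$$

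Our designs use the imbalances
$$Z_{n_0}(f)=\sum_i c_if(X_i),\qquad c_i=\frac{I_i-\rho}{\sqrt{\rho(1-\rho)n_0}}.$$
For a finite sum $A=\sum_jf_j\otimes f_j$, the *$A$-design* accepts the fraction $p$ of assignments with the smallest $\sum_jZ_{n_0}(f_j)^2$, breaking ties at random.

Let $Z$ be the standard Gaussian process on $\mathbb L$, let $Q_A=\sum_jZ(f_j)^2$, and let $a$ be the $p$-quantile of $Q_A$. Define $M_0=0$ and, for $A\ne0$,
$$\langle f,M_Af\rangle=\|f\|^2-\mathbb E[Z(f)^2\mid Q_A\le a].$$
The *gain* of a symmetric trace-class operator $B$ is $G(B)=\sup_A\langle M_A,B\rangle$, over finite-rank $A\succeq0$. Finally set
$$\Gamma=\mathbb E[m_0\otimes m_0],\qquad V^*=\sigma^2+\operatorname{tr}\Gamma-G(\Gamma).$$

Lemma 1 in Section 7 shows that $V^*$ is the infimum of $V$ over all $p$-designs, including those that know $\Lambda$. When $\Gamma$ has finite rank, the $\Gamma$-design attains it. This is the rule of Liu et al. (2025).

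## 3. Our Algorithm

The first algorithm accepts any fitting procedure, including that of Wu et al. (2023). It does not use $P$, because $Z_{n_0}$ ignores additive constants.

**Algorithm 1 (Balancing past predictions).**

1. From the history, compute square-integrable estimates $\hat m_1,\dots,\hat m_K$ of $m_1,\dots,m_K$.
2. Run the $A$-design with $A=K^{-1}\sum_k\hat m_k\otimes\hat m_k$.

When past experiments are small, the individual $m_k$ cannot be estimated. The second algorithm estimates their second moment directly. Products of half-sample statistics are used for this purpose by Duchi et al. (2022) and Niu et al. (2024).

Suppose that $P$ is known and that each past task supplies $n\ge2$ i.i.d. pairs $(X,\tilde Y)$ with $\mathbb E[\tilde Y\mid X]=m_k(X)+\text{const}$. If treatment was randomized with known propensity $\pi$, one can take
$$\tilde Y=\big\{(1-\rho)I/\pi+\rho(1-I)/(1-\pi)\big\}Y.$$
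Let $\mathcal U$ be a finite family of candidate subspaces of $\mathbb L$, each of dimension at most $s$. Put
$$\bar d=s+\log|\mathcal U|,\qquad \eta=\frac1K+\frac{\bar d}{nK}+\frac1n\sqrt{\frac{\bar d}K}.\tag{2}$$
For linear representations, take the single space of linear functions, so that $\bar d=d$. In Example 2, $\bar d\le2s\log(ed/s)$. For a finite class $\mathcal H$ of nonlinear representations, $\bar d\le s+\log|\mathcal H|$.

**Algorithm 2 (Balancing an estimated second moment).** If $\eta>1$, use $A=0$. Otherwise set $T=C_1\{1+n^{-1}\log(1/\eta)\}$ and proceed as follows.

1. Take two disjoint batches of size $\lfloor n/2\rfloor$ from task $k$. Let $y_k(f)$ be the first-batch average of $\tilde Yf(X)$, replaced by $0$ if that batch's average of $\tilde Y^2$ exceeds $T$. Define $y_k'(f)$ likewise from the second batch.
2. Let $\hat\phi(f)=\big(K^{-1}\sum_ky_k(f)y'_k(f)\big)_+^{1/2}$ and
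$$\delta(A)=\sup\big\{|\langle f,Af\rangle^{1/2}-\hat\phi(f)|:\ f\in U+U',\ U,U'\in\mathcal U,\ \|f\|=1\big\}.$$
3. Among operators $A\succeq0$ with range in a member of $\mathcal U$, choose (measurably) one of smallest rank subject to $\delta(A)\le\inf\delta+C_2\sqrt\eta$. Run the $A$-design.

Neither choice of $A$ depends on $r$ or $p$. We make no claim that step 3 is computationally efficient.

## 4. Theoretical Results

### 4.1. Assumptions

**Assumption 2.** (Shared representation). Almost surely, $m_k$ lies in a fixed unknown subspace of $\mathbb L$ of dimension $r\in\{1,2,\dots,\infty\}$.

In the model of Wu et al. (2023, Theorem 1), this subspace is spanned by the centered coordinates of the true representation $\mathbf h^*$, which may be nonlinear. For $r=\infty$ the assumption is empty. The next assumption is used only for Algorithm 2.

**Assumption 3.** (Realizability and tails). Some fixed member of $\mathcal U$ contains $m_k$ almost surely. Given the task, $\|\tilde Y\|_{\psi_2}\le b$. Also $\|f(X)\|_{\psi_2}\le b\|f\|$ for all $f\in U+U'$ and $U,U'\in\mathcal U$.

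Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. We assume no lower bound on any eigenvalue or eigengap of $\Gamma$.

### 4.2. Rerandomization with a learned criterion

All proofs are in Section 8. Our rates are expressed through
$$\psi(x)=\min\big\{1,\ rx,\ x\sqrt{rL},\ \sqrt{Lx}\big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathcal E=\mathbb E\,K^{-1}\sum_k\|\hat m_k-m_k\|^2$. There is a universal constant $C$ such that Algorithm 1 satisfies*
$$V^*\le V\le V^*+C\{\mathcal E+\psi(1/K)\}.$$
*If $r<\infty$, then $V^*\le\sigma^2+v_r\operatorname{tr}\Gamma$, and no ReM design on a fixed representation attains $V^*$ unless $\Gamma$ is a multiple of a projector.*

To compare with (1), take $\sigma=0$, as Wu et al. do. Ordinary ReM has $V_{\rm ReM}\ge v_d\operatorname{tr}\Gamma$, so
$$\frac V{V_{\rm ReM}}\le\frac{V^*}{V_{\rm ReM}}+\frac C{v_d\operatorname{tr}\Gamma}\Big(\mathcal E+\frac{\sqrt{rL}}K\Big),\qquad \frac{V^*}{V_{\rm ReM}}\le\frac{v_r}{v_d}\le\frac{v_s}{v_d}.\tag{3}$$
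The leading term is now the best possible. The diversity slack is replaced by an explicit rate, and the learning error enters without a square root.

For the least-squares learner of Wu et al., the training-stage analysis of Tripuraneni et al. (2020, proof of Theorem 1) gives $\mathcal E=O\big(\log(nK)\{n^{-\gamma_1}+(nK)^{-\gamma_2}\}\big)$. Here $\gamma_1,\gamma_2$ are the Gaussian complexity exponents in Assumption 5 of Wu et al. That analysis does not use diversity.

The next theorem removes the need to estimate each task.

**Theorem 2.** *Under Assumptions 1–3, there are $C_1,C_2,C$ depending only on $b$ such that Algorithm 2 satisfies*
$$V-V^*\le C\psi(\eta)$$
*for all $K\ge1$, $n\ge2$ and $p\in(0,1/2]$.*

For the lower bound, let $\mathcal P(d,r)$ be the following model. We have $X\sim N(0,\mathbf I_d)$ and $Y(1)=Y(0)=\theta^\top X+\varepsilon$, with independent $\varepsilon\sim N(0,1)$. The task parameter $\theta$ has any law supported on the unit ball of some $r$-dimensional subspace. Each past task supplies $n$ pairs $(X,Y)$. Assumption 3 holds with $\bar d=d$ and a universal $b$.

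**Theorem 3.** *There are universal $c_0,c,C>0$ such that, for all $K\ge1$, $n\ge2$, $1\le r\le d$ and $e^{-c_0d}\le p\le1/2$,*
$$c\,\psi(\eta)\le\inf_{p\text{-designs}}\ \sup_{\Lambda\in\mathcal P(d,r)}(V-V^*)\le C\,\psi(\eta),$$
*where $\eta$ is given by (2) with $\bar d=d$.*

The nontrivial rate is therefore $r\eta$ for $r\le L$, then $\eta\sqrt{rL}$ for $L\le r\le1/\eta$, and $\sqrt{L\eta}$ for larger $r$. For example, suppose $\Gamma$ has $r$ eigenvalues equal to $1/r$. By Theorem 2 and (13) below, Algorithm 2 achieves a fraction $1-O(r\eta)$ of the oracle's variance reduction. Thus $K\gtrsim r+rd/n+r^2d/n^2$ past experiments suffice for half of it, whatever $p$ is.

Finally, we return to fixed tasks. The following result is elementary. Under the complexity assumptions of Wu et al., symmetrization and contraction give a sequence $u_n\to0$, $u_n>0$, that bounds the uniform deviation of the per-sample training loss from its mean, with probability tending to one.

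**Proposition 1.** *Adopt the assumptions of Wu et al. (2023, Theorem 1), with diversity constants $(\nu_K,\epsilon_K)$ and $m_0\ne0$. Among representations whose training loss is within $2u_n$ of the infimum, choose one with the smallest rank of $\operatorname{Cov}_P\mathbf h(X)$, and run ReM on it. With probability tending to one, the variance ratio bounded in (1) is at most*
$$\frac{v_r}{v_d}+\frac{\epsilon_K+4u_n/\nu_K}{v_d\|m_0\|^2}.$$
*No $p$-design has $V<v_r\|m_0\|^2$ for every nonzero $m_0$ in the span of the centered coordinates of $\mathbf h^*$.*

## 5. Numerical Results

We evaluate the leading terms at $d=500$, $s=20$ and $p=0.001$, the values used by Wu et al. These numbers come from the formulas; we report no simulations.

| Guarantee | Leading term of the variance ratio |
|---|---|
| Bound (1), any $r\le20$ | $v_{20}/v_{500}\approx0.33$ |
| Bound (3), $r=5$ | at most $v_5/v_{500}\approx0.04$ |
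| Bound (3), $r=2$ | at most $v_2/v_{500}\approx0.0006$ |

The last two leading terms are strictly smaller than shown when the $r$ eigenvalues of $\Gamma$ are unequal.

## 6. Conclusion

Past experiments can be used to approach the best design at a given acceptance probability, even when the shared representation cannot be recovered. We have determined the minimax rate of this approach for linear representations. Sharp rates for finite $n_0$, and for $p<e^{-c_0d}$, are not addressed here.

# Supplementary Material

Constants $c,C>0$ may change between lines. They are universal, except in the proof of Theorem 2, where they may depend on $b$. Write $\beta(q)=\min\{q,\sqrt{qL}\}$, so that $\psi(x)=x\,\beta(\min\{r,1/x\})$.

## 7. Supplementary materials for Section 2

**A quick recap of quadratic rerandomization**

If $0\le w\le1/p$ and $\mathbb Ew=1$, then for any integrable $Q$ and any $a$,
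$$\mathbb E[wQ]\ge a-p^{-1}\mathbb E(a-Q)_+.\tag{4}$$
If $Q$ has a continuous law and $a$ is its $p$-quantile, equality holds exactly when $w=p^{-1}1\{Q\le a\}$ almost surely. This is the variational formula of Rockafellar and Uryasev (2000). For finite-rank $R\succeq0$ it gives
$$G(R)=\langle M_R,R\rangle=\min_a\{\operatorname{tr}R-a+p^{-1}\mathbb E(a-Q_R)_+\}.\tag{5}$$

By sign symmetry, $M_A$ is diagonal in an eigenbasis of $A$. It vanishes on the kernel of $A$. Its eigenvalues $x_i$ lie in $[0,1)$, since the conditional acceptance probability is nonincreasing in each $Z_i^2$.

The conditioned Gaussian has relative entropy $L$ with respect to the standard one. Among centered laws with a given covariance, the Gaussian minimizes this relative entropy. Hence
$$L\ge\tfrac12\sum_i\{-x_i-\log(1-x_i)\}\ge\tfrac14\sum_ix_i^2.$$
We conclude that
$$0\preceq M_A\preceq\mathbf I,\qquad\|M_A\|_F\le2\sqrt L.\tag{6}$$
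Thus $G$ is monotone, convex and subadditive. It satisfies $G(B)\le2\sqrt L\|B\|_F$, and $G(B)\le\operatorname{tr}B$ for $B\succeq0$. In particular $G(\mathbf I_q)\le2\beta(q)$.

ReM on a $j$-dimensional space with projector $\Pi$ corresponds to $M_\Pi=(1-v_j)\Pi$ (Li et al. 2018). If $\Pi\preceq\Pi'$ are projectors, (5) gives $\langle M_{\Pi'},\Pi\rangle\le\langle M_\Pi,\Pi\rangle$. So $v_j$ is nondecreasing in $j$.

**Lemma 1.** *(a) If $A$ is a function of the history, the $A$-design has $V=\sigma^2+\operatorname{tr}\Gamma-\mathbb E\langle M_A,\Gamma\rangle$.*

*(b) Every $p$-design has $V\ge V^*$. More generally, let $\Lambda$ have a prior with $\sigma^2$ fixed, and put $\bar\Gamma=\mathbb E[\Gamma\mid\text{history}]$. Averaging also over the prior,*
$$\liminf_{n_0\to\infty}\rho(1-\rho)n_0\,\mathbb E(\hat\tau-\tau)^2\ge\sigma^2+\mathbb E\{\operatorname{tr}\bar\Gamma-G(\bar\Gamma)\}.$$

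*Proof.* Let $\mathbb E_0$ refer to complete randomization, and let $w\le1/p$ be the density of the design. Direct algebra gives
$$\sqrt{\rho(1-\rho)n_0}\,(\hat\tau-\tau)=\sum_ic_iY_i^\rho,\qquad\sum_ic_i=0,\qquad\sum_ic_i^2=1.$$
Let $\sigma^2(x)$ be the task-averaged conditional variance of $Y^\rho$. The residuals are conditionally independent and centered, so the normalized mean squared error is
$$\mathbb E_0\Big[w\sum_ic_i^2\sigma^2(X_i)\Big]+\mathbb E_0[wZ_{n_0}(m_0)^2].$$
The first sum converges to $\sigma^2$ in $L^1$ under complete randomization. Since $w\le1/p$, the first term tends to $\sigma^2$.

Fix finitely many functions in $\mathbb L$. Almost surely their sample covariances converge, and $\max_if(X_i)^2/n_0\to0$ for each of them. The finite-population central limit theorem (Li and Ding 2017, Theorem 5) then shows that their imbalances converge jointly in law to those of $Z$, conditionally on the covariates. Also $\mathbb E_0Z_{n_0}(f)^2=\|f\|^2$ for every $n_0$, so these squares are uniformly integrable.

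For (a), condition on the history and on task $0$. The case $A=0$ is immediate. Otherwise the acceptance threshold converges to the $p$-quantile of $Q_A$, so the second term tends to $\|m_0\|^2-\langle m_0,M_Am_0\rangle$. It is bounded by $1/p$, so we may integrate this limit.

For (b), condition on the history and let $(g_j,e_j)$ be the eigenpairs of $\bar\Gamma$. The second term is $\mathbb E_0[w\sum_jg_jZ_{n_0}(e_j)^2]$. Keep $q$ summands and apply (4), the central limit theorem and (5). By monotonicity of $G$, the lower limit is at least $\sum_{j\le q}g_j-G(\bar\Gamma)$. Let $q\to\infty$ and apply Fatou's lemma. ∎

## 8. Supplementary materials for Section 4

Define the regret of a criterion by
$$\operatorname{Reg}(A,B)=G(B)-\langle M_A,B\rangle.$$
By Lemma 1, $V-V^*=\mathbb E\operatorname{Reg}(A,\Gamma)$ for both algorithms. We first bound the curvature of $G$, and then deduce bounds on the regret.

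**Weighted chi-square sums**

Let $S=\sum_{i\le q}\mu_iZ_i^2$ with $\mu_i>0$ and i.i.d. standard normal $Z_i$. For a polynomial $W$ in $Z$, write
$$f_S[W](a)=\frac d{da}\mathbb E[W1\{S\le a\}],\qquad f_S=f_S[1].$$
This is a surface integral over $\{S=a\}$ and is continuous for $a>0$.

Sums of independent scaled gamma variables are self-decomposable, and self-decomposable laws are unimodal (Yamazato 1978). We also need that the mode of $S$ is at most its mean; see Roosta-Khorasani et al. (2015) for related mode bounds. Size-biasing gives
$$xf_S(x)=\sum_i\mu_i(f_S*h_i)(x),$$
where $h_i$ is the density of $\mu_i\chi_2^2$. At a positive mode $x^*$, the right side is at most $f_S(x^*)\mathbb ES$. Thus $x^*\le\mathbb ES$, and $f_S$ is nonincreasing beyond the mean. Consequently
$$f_S(x)\le1/(x-\mathbb ES)\qquad\text{for }x>\mathbb ES.\tag{7}$$

**Lemma 2.** *Suppose $\sum_i\mu_i^2=1$, and let $\bar s=\mathbb ES$. Then:*

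1. *$\mathbb P(S\le\bar s)>1/2$.*
2. *$f_S\ge c$ on $[\bar s-c,\bar s]$.*
3. *For symmetric $D$ and $W=Z^\top DZ-\operatorname{tr}D$, we have $f_S[W^2](\bar s)\le C\|D\|_F^2$.*

*Proof.* Part 1 is known (Székely and Bakirov 2003); we include a short argument. The characteristic function of $S-\bar s$ is $\varphi(t)e^{-\mathrm i\vartheta(t)}$, where
$$\varphi(t)=\prod_j(1+4t^2\mu_j^2)^{-1/4},\qquad\vartheta(t)=\sum_j\{t\mu_j-\tfrac12\arctan(2t\mu_j)\}.$$
Fourier inversion gives
$$\mathbb P(S\le\bar s)=\frac12+\frac1\pi\int_0^\infty\frac{\varphi(t)\sin\vartheta(t)}t\,dt.$$
The derivative $\vartheta'$ is positive and increasing. After substituting $x=\vartheta(t)$, the integrand is $\sin x$ times a positive, strictly decreasing function. Pairing successive half-periods shows that the integral is positive.

For part 2, we have $\operatorname{Var}S=2$ and $\mathbb E(S-\bar s)^4\le60$. Hölder's inequality gives
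$$\mathbb E(S-\bar s)_+=\mathbb E(S-\bar s)_-\ge c.$$
By Cauchy–Schwarz and Chebyshev, both events $\{c'\le\pm(S-\bar s)\le C\}$ have probability at least $c'$. So $f_S$ exceeds a universal constant at some point left of $\bar s-c'$ and at some point right of $\bar s$. Unimodality gives the same bound between them.

For part 3, first suppose $\max_i\mu_i^2\le1/8$. With $\zeta_j=(1-2\mathrm it\mu_j)^{-1}$, Gaussian integration yields
$$\mathbb E[W^2e^{\mathrm itS}]=\mathbb E[e^{\mathrm itS}]\Big\{2\sum_{j,k}D_{jk}^2\zeta_j\zeta_k+\Big(\sum_jD_{jj}(\zeta_j-1)\Big)^2\Big\}.$$
Since $|\zeta_j|\le1$ and $|\zeta_j-1|\le2|t|\mu_j$, the modulus is at most $\varphi(t)(2+4t^2)\|D\|_F^2$. Concavity gives $\log(1+4t^2x)\ge8x\log(1+t^2/2)$ for $x\in[0,1/8]$, so $\varphi(t)\le(1+t^2/2)^{-2}$. Fourier inversion proves the claim.

Now suppose $\mu_1^2>1/8$. If $q=1$, then $W=0$ on $\{S=\bar s\}$. Otherwise write
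$$S=\mu_1Z_1^2+S',\qquad x=1-(S'-\mathbb ES')/\mu_1.$$
The surface $\{S=\bar s\}$ consists of the two graphs $Z_1=\pm\sqrt x$. Decompose
$$W=D_{11}(Z_1^2-1)+2Z_1W_1+W_2,$$
where $W_1$ is linear and $W_2$ is a centered quadratic form in $Z_2,\dots,Z_q$. Put $\Omega=D_{11}^2+W_1^2+W_2^2$. Gaussian hypercontractivity gives $(\mathbb E\Omega^3)^{1/3}\le C\|D\|_F^2$.

On the surface, $W^2\le C(1+x)^2\Omega$. The $\chi_1^2$ density is $(2\pi x)^{-1/2}e^{-x/2}$. Integrating over the two graphs and applying Hölder's inequality,
$$f_S[W^2](\bar s)\le C\,\mathbb E[\Omega x^{-1/2}1\{x>0\}]\le C\|D\|_F^2\big(\mathbb E[x^{-3/4}1\{x>0\}]\big)^{2/3}.$$
By (7) applied to $S'$, the density of $x$ is at most $2$ on $(0,1/2)$. The last expectation is therefore bounded. ∎

**Curvature of the gain**

Let $R\succ0$ be a $q\times q$ matrix with eigenvalues $g_1\ge\dots\ge g_q$. Call $z>0$ *admissible* for $R$ if
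$$\sum_i\Big(\frac{g_i}{g_i+z}\Big)^2\le16L.$$
For such $z$ we have $\sum_ig_i/(g_i+z)\le4\beta(q)$. For symmetric $D$, with entries taken in an eigenbasis of $R$, define
$$N_R(D)=\sup_{z\text{ admissible}}z\big\|(R+z\mathbf I)^{-1/2}D(R+z\mathbf I)^{-1/2}\big\|_F^2=\sup_{z\text{ admissible}}\sum_{i,j}\frac{zD_{ij}^2}{(g_i+z)(g_j+z)}.$$

**Lemma 3.** *If $R\succ0$ and $D\succeq-R/2$, then*
$$G(R+D)\le G(R)+\langle M_R,D\rangle+CN_R(D).$$

*Proof.* Let $J(R,a)=\mathbb E(a-Q_R)_+$. With $u$ uniform on the unit sphere,
$$J(R,a)=\mathbb E_u\int_0^{a/u^\top Ru}(a-x\,u^\top Ru)f_{\chi^2_q}(x)\,dx.$$
So $J$ is smooth for $R\succ0$ and $a>0$, with $\partial_a^2J>0$. By (5) and the implicit function theorem, $G$ is smooth on positive definite matrices, with gradient $M_R$.

Let $a$ be the $p$-quantile of $Q_R$. Use $a+th$ as a trial point in (5) for $R+tD$. This gives an upper bound with equality at $t=0$. Differentiating the integral twice, we obtain for every real $h$
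$$G''(R)[D,D]\le p^{-1}f_{Q_R}\big[(Z^\top DZ-h)^2\big](a).\tag{8}$$
This is a form of the Hessian formula for expected shortfall (Bertsimas et al. 2004). We now bound it uniformly in $q$, $R$ and $p$.

By Lemma 2(1), $a<\operatorname{tr}R$. Choose $\lambda>0$ such that the numbers $\mu_i=g_i/(1+2\lambda g_i)$ sum to $a$. Write $|\mu|$ for their Euclidean norm, and put $\Sigma=(\mathbf I+2\lambda R)^{-1}$. The density of $N(0,\mathbf I)$ relative to $N(0,\Sigma)$ is $\exp\{\lambda(Q_R-a)-\kappa\}$, where
$$\kappa=\tfrac12\sum_i\{-2\lambda\mu_i-\log(1-2\lambda\mu_i)\}\ge\lambda^2|\mu|^2.$$
Under $N(0,\Sigma)$, $Q_R$ is a weighted chi-square sum with weights $\mu_i$ and mean $a$. Moreover
$$p=e^{-\kappa}\,\mathbb E_\Sigma\big[e^{\lambda(Q_R-a)}1\{Q_R\le a\}\big].$$
This gives $p\le e^{-\kappa}$, and hence $\lambda|\mu|\le\sqrt L$. By Lemma 2(2), it also gives
$$p\ge e^{-\kappa}\frac c{|\mu|}\int_0^{c|\mu|}e^{-\lambda x}dx\ge\frac{c'e^{-\kappa}}{1+\lambda|\mu|}.$$

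Take $h=\operatorname{tr}(D\Sigma)$. By Lemma 2(3), the weighted density in (8) is at most $Ce^{-\kappa}\|\Sigma^{1/2}D\Sigma^{1/2}\|_F^2/|\mu|$. Define $z$ by $1/z=2\lambda+1/|\mu|$. Then
$$G''(R)[D,D]\le Cz^{-1}\|\Sigma^{1/2}D\Sigma^{1/2}\|_F^2.$$
We have $1+g_i/z=(1+2\lambda g_i)(1+\mu_i/|\mu|)$, and the last factor lies in $[1,2]$. It follows that
$$\Sigma\preceq2z(R+z\mathbf I)^{-1},\qquad \frac{g_i}{g_i+z}\le\frac{\mu_i}z.$$
Since $|\mu|/z\le2\sqrt L+1\le4\sqrt L$, this $z$ is admissible. Hence $G''(R)[D,D]\le CN_R(D)$ for every $R\succ0$ and symmetric $D$.

Finally, $R_t=R+tD\succeq R/2$ for $t\in[0,1]$. If $z$ is admissible for $R_t$, then $2z$ is admissible for $R$, and $(R_t+z\mathbf I)^{-1}\preceq2(R+2z\mathbf I)^{-1}$. The map $B\mapsto\operatorname{tr}(BDBD)$ is monotone on positive semidefinite matrices. Thus $N_{R_t}(D)\le2N_R(D)$, and Taylor's theorem finishes the proof. ∎

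**The cost of a wrong criterion**

**Lemma 4.** *Let $A,B\succeq0$ act on $\mathbb R^q$.*

*(a) If $A=HH^\top$ and $B=(H+E)(H+E)^\top$, then $\operatorname{Reg}(A,B)\le C\|E\|_F^2$.*

*(b) If $|\langle f,Af\rangle^{1/2}-\langle f,Bf\rangle^{1/2}|\le\epsilon$ for all unit $f$, where $\epsilon>0$, then $\operatorname{Reg}(A,B)\le C\epsilon^2\beta(q)$.*

*Proof.* Suppose $R\succ0$ and $D$ satisfy
$$\pm D\preceq R/2,\qquad B\preceq R+D,\qquad2A-B\preceq R-D.$$
Monotonicity, Lemma 3 and subadditivity give
$$\begin{aligned}\operatorname{Reg}(A,B)&=G(B)+\langle M_A,2A-B\rangle-2G(A)\\&\le G(R+D)+G(R-D)-2G(A)\\&\le2G(R-A)+CN_R(D).\end{aligned}\tag{9}$$

(a) Take $D=HE^\top+EH^\top$ and $R=A+4EE^\top+\iota\mathbf I$ with $\iota>0$. The three conditions hold because $B=A+D+EE^\top$ and $\pm D\preceq A/2+2EE^\top$. Since $HH^\top\preceq R$,
$$N_R(D)\le\sup_z4z\|(R+z\mathbf I)^{-1/2}H\|_{\rm op}^2\,\|E^\top(R+z\mathbf I)^{-1/2}\|_F^2\le4\|E\|_F^2.$$
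Also $G(R-A)\le4\|E\|_F^2+\iota q$. Let $\iota\to0$ in (9).

(b) Take $D=B-A$ and $R=A+6\epsilon^2\mathbf I$. For unit $f$,
$$|\langle f,Df\rangle|\le2\epsilon\langle f,Af\rangle^{1/2}+\epsilon^2\le\min\big\{\tfrac12\langle f,Rf\rangle,\ 3\epsilon\langle f,Rf\rangle^{1/2}\big\}.$$
The first bound verifies the conditions for (9). The second shows that the compression of $D$ to the eigenvectors of $R$ with indices $i,\dots,q$ has operator norm at most $3\epsilon\sqrt{g_i}$. Thus $\sum_{j\ge i}D_{ij}^2\le9\epsilon^2g_i$. By symmetry,
$$N_R(D)\le2\sup_z\sum_i\frac{\sum_{j\ge i}D_{ij}^2}{g_i+z}\le72\epsilon^2\beta(q).$$
Finally, $G(R-A)\le12\epsilon^2\beta(q)$. ∎

**The cost of observing only $K$ tasks**

Let $\Gamma_K=K^{-1}\sum_{k=1}^Km_k\otimes m_k$.

**Lemma 5.** *Under Assumptions 1 and 2, every random finite-rank $A\succeq0$ satisfies*
$$\mathbb E\operatorname{Reg}(A,\Gamma)\le2\,\mathbb E\operatorname{Reg}(A,\Gamma_K)+C\psi(1/K).$$

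*Proof.* We start from the usual shifted-process decomposition,
$$\operatorname{Reg}(A,\Gamma)\le2\operatorname{Reg}(A,\Gamma_K)+G(2\Gamma_K-\Gamma)+G(\Gamma)-2G(\Gamma_K).$$
Jensen's inequality gives $\mathbb EG(\Gamma_K)\ge G(\Gamma)$. With $\Delta=\Gamma_K-\Gamma$, it remains to bound
$$\mathbb EG(\Gamma+2\Delta)-G(\Gamma).\tag{10}$$
This is at most $2$, because $\Gamma+2\Delta\preceq2\Gamma_K$. By (6), it is also at most $4\sqrt L\,\mathbb E\|\Delta\|_F\le4\sqrt{L/K}$. For finite $r$, we show that it is at most $C\beta(r)/K$. Work in the shared subspace.

Let $B=(\tfrac34\Gamma-\Gamma_K)_+$ be the matrix positive part. Tropp (2012, Lemma 3.4) states that independent symmetric random matrices satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_kX_k\Big)\le\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{X_k}\Big).$$
Since $e^{-x/2}\le1-3x/8$ on $[0,1]$, we have $\log\mathbb Ee^{-m_k\otimes m_k/2}\preceq-\tfrac38\Gamma$. Adding the deterministic summand $\tfrac38K\Gamma$ gives
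$$\mathbb E\operatorname{tr}\exp\{\tfrac K2(\tfrac34\Gamma-\Gamma_K)\}\le r.$$
As $x_+^2\le2e^x$, it follows that $\mathbb E\|B\|_F^2\le8r/K^2$.

Set $R=\Gamma+\mathbf I/K$ and $D=2\Delta+2B$. Then $D\succeq-R/2$ and $\Gamma+2\Delta\preceq R+D$. By Lemma 3 and $\mathbb E\Delta=0$, (10) is at most
$$G(\mathbf I_r/K)+2\,\mathbb E\langle M_R,B\rangle+C\,\mathbb EN_R(D).$$
The first two terms are at most $C\beta(r)/K$, because $\|M_R\|_F\le\min\{\sqrt r,2\sqrt L\}$.

For the third term, let $(g_i,e_i)$ be the eigenpairs of $R$, and let $z_*\ge0$ be the infimum of the admissible values. These quantities are deterministic. The numbers $\omega_i=g_i/(g_i+z_*)$ sum to at most $4\beta(r)$, and
$$N_R(D)\le8\sum_i\frac{\|\Delta e_i\|^2+\|Be_i\|^2}{g_i+z_*}.$$
We have $\mathbb E\|\Delta e_i\|^2\le K^{-1}\mathbb E[\|m_1\|^2\langle m_1,e_i\rangle^2]\le g_i/K$. Since all eigenvalues of $R$ are at least $1/K$,
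$$\frac1{g_i+z_*}\le\frac1{1/K+z_*}\le K\min_j\omega_j\le\frac{4K\beta(r)}r.$$
Use the first estimate for $\Delta$ and the second for $B$. Together they give $\mathbb EN_R(D)\le C\beta(r)/K$. ∎

**Proof of Theorem 1**

The lower bound is Lemma 1(b). For the upper bound, apply Lemma 4(a) on the span of all $m_k$ and $\hat m_k$, with
$$H=K^{-1/2}[\hat m_1,\dots,\hat m_K],\qquad H+E=K^{-1/2}[m_1,\dots,m_K].$$
This gives $\mathbb E\operatorname{Reg}(A,\Gamma_K)\le C\mathcal E$. Lemmas 5 and 1(a) complete the bound.

If $\Pi$ projects on the shared subspace, then $G(\Gamma)\ge\langle M_\Pi,\Gamma\rangle=(1-v_r)\operatorname{tr}\Gamma$. Suppose that $\Gamma\ne0$ and that ReM with projector $\Pi'$ attains $V^*$. The equality case of (4) forces the acceptance regions of $Q_{\Pi'}$ and $Q_\Gamma$ to agree almost surely. Hence $\Gamma$ is a multiple of $\Pi'$. ∎

**Proof of Theorem 2**

The regret is at most $1$, so assume $\eta\le1$. Condition on the past tasks and write $\delta_*=\delta(\Gamma_K)$. We first prove that, for some $C_0$,
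$$\mathbb P(\delta_*>C_0t\sqrt\eta)\le e^{-t\bar d}\qquad(t\ge1).\tag{11}$$

*Step 1: one batch.* Fix a unit $f\in U+U'$. The variables $\tilde Yf(X)$, $\tilde Y^2$ and $f(X)^2$ have sub-exponential norms at most $b^2$, and $\mathbb E\tilde Yf(X)=\langle m_k,f\rangle\in[-1,1]$. For large $C_1\ge1$, Bernstein's inequality shows that a batch is discarded with probability at most $e^{-cnT}\le\eta e^{-n}$.

Let $\mu_k(f)=\mathbb Ey_k(f)$, $\xi_k=y_k-\mu_k$ and $\xi_k'=y_k'-\mu_k$. All three are linear in $f$. By Cauchy–Schwarz,
$$|\mu_k(f)-\langle m_k,f\rangle|\le C\sqrt\eta\,e^{-n/2}.\tag{12}$$
The quantity $|y_k(f)-\langle m_k,f\rangle|$ is at most the deviation of the untruncated average plus the indicator of discarding. Hence
$$\mathbb P(|\xi_k(f)|>x)\le Ce^{-cn\min(x^2,x)}.$$
We also have $\mathbb P(|\xi_k(f)|>x)\le Ce^{-cnx^2/T}$. For $x\le C'T$ this follows from the preceding bound. For larger $x$, note that $y_k(f)^2$ is at most $T$ times the batch average of $f(X)^2$, and apply Bernstein's inequality to that average.

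Integrating these tails gives
$$\|\xi_k(f)\|_{L^4}\le\frac C{\sqrt n},\qquad\|\xi_k(f)\|_{L^j}\le C\sqrt{\frac{Tj}n},\qquad\mathbb Ee^{\lambda\xi_k(f)}\le e^{C\lambda^2/n}\quad(|\lambda|\le cn).$$

*Step 2: summing over tasks.* For unit $f,g$ and integers $j\ge2$, independence of the batches and Cauchy–Schwarz give
$$\mathbb E|\xi_k(f)\xi'_k(g)|^j\le Cn^{-2}(CTj/n)^{j-2}.$$
Bernstein's inequality in moment form shows that, with probability at least $1-2e^{-x}$,
$$\Big|\frac1K\sum_k\xi_k(f)\xi_k'(g)\Big|\le C\Big(\frac1n\sqrt{\frac xK}+\frac{Tx}{nK}\Big).$$
For $x=C't\bar d$ this is at most $Ct\eta$, because $T\bar d/(nK)\le C\{\eta+\eta^2\log(1/\eta)\}\le C\eta$.

Next put $\phi(g)^2=K^{-1}\sum_k\mu_k(g)^2$, and equip $U+U'$ with the second Euclidean norm
$$\|g\|_*^2=\phi(g)^2+\eta\|g\|^2.$$
If $\|g\|_*=1$, then $\sum_k\mu_k(g)^2\le K$ and $\max_k|\mu_k(g)|\le C/\sqrt\eta$. The moment generating function bound gives, with probability at least $1-2e^{-x}$,
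$$\Big|\frac1K\sum_k\mu_k(g)\xi_k(f)\Big|\le C\Big(\sqrt{\frac x{nK}}+\frac x{nK\sqrt\eta}\Big)\le Ct\sqrt\eta.$$
The same holds for $\xi'_k$.

These three expressions are bilinear. The norm of each is at most twice its maximum over $1/4$-nets of the two relevant unit spheres, and each net has at most $9^{2s}$ points. Take a union bound over the nets and the $|\mathcal U|^2$ pairs of subspaces. For large $C'$, with probability at least $1-e^{-t\bar d}$, all relevant unit $f$ satisfy
$$|\hat\phi(f)^2-\phi(f)^2|\le Ct\sqrt\eta\,\{\phi(f)+\sqrt\eta\}.$$
Considering $\phi(f)\ge\sqrt\eta$ and $\phi(f)<\sqrt\eta$ separately gives $|\hat\phi(f)-\phi(f)|\le Ct\sqrt\eta$. By (12), $|\phi(f)-\langle f,\Gamma_Kf\rangle^{1/2}|\le C\sqrt\eta$. This proves (11).

*Step 3: the regret.* Take $C_2=C_0+1$. Let $B$ be the part of $\Gamma_K$ with eigenvalues above $\eta$. Then
$$\operatorname{rank}B\le q_0:=\min\{r,1/\eta\},\qquad\delta(B)\le\delta_*+\sqrt\eta.$$
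The remainder $\Gamma_K-B$ has trace at most $\min\{1,r\eta\}$ and Frobenius norm at most $\min\{\eta\sqrt r,\sqrt\eta\}$. Thus $G(\Gamma_K-B)\le2\psi(\eta)$.

The selected operator always has $\delta(A)\le\delta_*+C_2\sqrt\eta$. The sum of the ranges of $A$ and $B$ lies in some $U+U'$. If this sum has dimension $q$, Lemma 4(b) gives
$$\operatorname{Reg}(A,\Gamma_K)\le\operatorname{Reg}(A,B)+G(\Gamma_K-B)\le C(\delta_*^2+\eta)\beta(q)+2\psi(\eta).$$

If $\delta_*\le C_0\sqrt\eta$, then $B$ is feasible in Algorithm 2. So $q\le2q_0$, and the right side is at most $C\psi(\eta)$. On the complementary event, use $\beta(q)\le2s$. By (11), the expected contribution of the first term there is at most $C\eta se^{-\bar d}\le C\eta\le C\psi(\eta)$. Lemma 5 and $1/K\le\eta$ finish the proof. ∎

**Proof of Theorem 3**

The upper bound is Theorem 2. We prove the lower bound.

*Step 1: the oracle's gain.* Every projector $\Pi$ of rank $q$ satisfies
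$$G(\Pi)\ge c_1\beta(q).\tag{13}$$
To see this, split the $q$ coordinates into $\ell=\min\{q,\lfloor L/\log2\rfloor\}$ blocks of size at least $\lfloor q/\ell\rfloor$. Accept when each block's sum of squares is below its median. This event has probability $2^{-\ell}\ge p$. Conditioning on it lowers the mean sum of squares of a block of size $j$ by
$$\mathbb E|\chi_j^2-\operatorname{med}\chi_j^2|\ge\tfrac12\mathbb E|\chi_j^2-j|\ge c\sqrt j,$$
by the moment bound in the proof of Lemma 2(2). Summing over blocks and using (4) and (5) proves (13).

*Step 2: the priors.* Let $\alpha\in(0,1/2)$ be a small universal constant, and set $c_0=\alpha^2$. Let $\eta'$ be the largest of the three terms of $\eta$. Put
$$\gamma=\alpha\min\{1,\eta'\},\qquad q=\lfloor\min\{r,1/\gamma,\alpha d\}\rfloor.$$
Since $\log2\le L\le\alpha^2d$, we have $q\ge1$. Draw a uniformly random orthonormal frame $o_1,\dots,o_q$ in $\mathbb R^d$, and let $\Pi$ project on its span.

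We construct task laws in $\mathcal P(d,r)$ with $\Gamma=\gamma\Pi$ such that every history-dependent matrix $0\preceq M\preceq\mathbf I$ satisfies
$$\mathbb E\langle M,\Pi\rangle\le16\alpha q+\frac{2q}d\,\mathbb E\operatorname{tr}M.\tag{14}$$

*Case $\eta'=1/K$.* Let $\theta=o_j$ with probability $\gamma$ for each $j$, and $\theta=0$ otherwise. Reveal all past parameters and their labels. Let $\Pi_1$ project on the $N$ directions that occurred, so that $\mathbb EN\le Kq\gamma\le\alpha q$. The conditional mean of $\Pi$ is
$$\Pi_1+\frac{q-N}{d-N}(\mathbf I-\Pi_1)\preceq\Pi_1+\frac qd\mathbf I.$$
This gives (14).

*The other two cases.* Let $\theta=\sqrt\gamma\sum_j\zeta_jo_j$, with independent uniform signs $\zeta_j$ drawn afresh for each task. Mixtures over task parameters also underlie the subspace lower bounds of Niu et al. (2024) and Cai et al. (2026).

Let $P_o$ be the law of one task's data given the frame, and let
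$$P_*=\{N(0,\mathbf I_d)\otimes N(0,1+q\gamma)\}^{\otimes n}.$$
Convexity gives $\mathrm{KL}(P_o\|P_*)\le\frac n2\log(1+q\gamma)\le nq\gamma/2$.

For a second bound, take independent copies $\theta,\theta'$ given the frame, and put $w=\theta^\top\theta'/(1+q\gamma)$. Gaussian integration gives
$$1+\chi^2(P_o\|P_*)=\mathbb E(1-w)^{-n}.$$
Here $|w|\le1/2$ and $\mathbb Ee^{\lambda w}\le e^{\lambda^2q\gamma^2/2}$. If $n\gamma\le1/8$, then $4nq\gamma^2\le1/2$. Using $-\log(1-w)\le w+w^2$, we get
$$\mathbb E(1-w)^{-n}\le(\mathbb Ee^{2nw})^{1/2}(\mathbb Ee^{2nw^2})^{1/2}\le e^{n^2q\gamma^2}(1-4nq\gamma^2)^{-1/4}\le e^{2n^2q\gamma^2}.$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, the two bounds together give $\mathrm{KL}(P_o\|P_*)\le4q\min\{n\gamma,n^2\gamma^2\}$ for every value of $n\gamma$. The mutual information $\mathcal I$ between $\Pi$ and the history therefore satisfies
$$\mathcal I\le4Kq\min\{n\gamma,n^2\gamma^2\}\le4\alpha qd.$$

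Realize $\Pi$ as the column-space projector of a $d\times q$ standard Gaussian matrix $H$. Then $\mathbb E[HH^\top\mid\Pi]=d\,\Pi$. For fixed $0\preceq M\preceq\mathbf I$, Jensen's inequality gives
$$\mathbb Ee^{d\langle M,\Pi\rangle/4}\le\det(\mathbf I-M/2)^{-q/2}\le e^{q\operatorname{tr}M/2}.$$
For history-dependent $M$, the Donsker–Varadhan inequality now yields
$$\frac d4\,\mathbb E\langle M,\Pi\rangle-\frac q2\,\mathbb E\operatorname{tr}M\le\mathcal I.$$
This proves (14).

*Step 3: the learner's gain.* Let $\bar\Pi=\mathbb E[\Pi\mid\text{history}]$. Taking $M=\bar\Pi$ in (14) gives $\mathbb E\|\bar\Pi\|_F^2\le18\alpha q$. By (6),
$$\mathbb EG(\bar\Pi)\le2\sqrt{18\alpha qL}.$$
Next take $M=M_{\bar\Pi}$, whose trace is at most $2\sqrt{dL}\le2\alpha d$. This gives $\mathbb EG(\bar\Pi)\le20\alpha q$. For small enough $\alpha$, the two estimates imply $\mathbb EG(\bar\Pi)\le c_1\beta(q)/2$.

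The normalized mean squared errors are bounded by $2/p$. By the reverse Fatou lemma and Lemma 1(b), every $p$-design has
$$\sup_\Lambda(V-V^*)\ge\gamma\,\mathbb E\{G(\Pi)-G(\bar\Pi)\}\ge c_1\gamma\beta(q)/2.$$
Since $r\le d$, we have $q\ge(\alpha/2)\min\{r,1/\gamma\}$. Also $\gamma\ge(\alpha/3)\min\{1,\eta\}$. The right side is therefore at least $c\psi(\gamma)\ge c'\psi(\eta)$. ∎

**Proof of Proposition 1**

Work on the event that the uniform deviation is at most $u_n$. The true representation, padded with zeros, is then eligible. So the chosen representation has rank $j\le r$. Its population training loss, minimized over the task-specific functions, exceeds the optimum by at most $4u_n$.

The diversity assumption of Wu et al. bounds the squared approximation error of any new task by $1/\nu_K$ times this excess loss, plus $\epsilon_K$. Apply it to both arms of task $0$. If $\Pi$ projects on the span of the centered chosen features, convexity gives
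$$\|m_0-\Pi m_0\|^2\le\epsilon_K+4u_n/\nu_K.$$
The model is noiseless, so the normalized asymptotic variance of ReM on these features is
$$v_j\|\Pi m_0\|^2+\|m_0-\Pi m_0\|^2\le v_r\|m_0\|^2+\epsilon_K+4u_n/\nu_K.$$
Ordinary ReM has normalized variance at least $v_d\|m_0\|^2$. This proves the first claim.

For the second claim, fix the history and draw $m_0$ uniformly from $r$ orthogonal elements of the span, each of norm $t$. Then $\Gamma$ is $t^2/r$ times a projector of rank $r$. By Lemma 1(b), the average of $V$ over these $r$ tasks is at least $v_rt^2$, so one of them has $V\ge v_rt^2$. ∎
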